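\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\uh}{\hat{\mathbf{u}}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\lf}{\ell_{\mathrm f}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pantr}{\textsc{pantr}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Semiglobal near-optimal MPC of control-affine systems with one trust-region iteration per sample}
\author{Claude}
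\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work shows that negative curvature steps enlarge the set of tasks that a real-time model predictive controller can solve.
We consider smooth, Lipschitz control-affine systems with input bounds and an arbitrary open state constraint set.
The stage cost is positive definite in the state and convex in the input, and the optimal cost is continuous at the target.
For every compact set of states that can be steered to the target, we construct a smooth terminal cost and a state penalty with the following property.
If sampling is fast enough, one iteration per sample of the proximal trust-region method \pantr{}, with exact subproblem solves, respects the constraints and drives the state into a prescribed neighborhood of the target in uniformly bounded time.
No good initial guess is needed.
The closed-loop cost nearly attains any prescribed continuous upper bound on the globally optimal cost, up to an arbitrarily small loss per unit time.
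If the linearization is stabilizable and the cost is strongly convex in the input, the state converges and the total loss is arbitrarily small.
In contrast, a fixed number of projected gradient or regularized Gauss--Newton steps cannot steer around an obstacle in uniformly bounded time, whatever the horizon and the smooth costs.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

The classical stability theory of nonlinear model predictive control (MPC) assumes that a nonconvex optimal control problem (OCP) is solved to global optimality at every sample \cite{rawlings}.
An embedded solver delivers much less, typically a few local iterations started from the previous solution.
One such solver is \pantr{}, due to Bodard, Pas and Patrinos \cite{pantr}.
It follows each forward-backward (FB) step by a trust-region (TR) step that uses the exact, possibly indefinite Hessian.
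Its authors motivate this design by the ability to follow negative curvature, and test it on a quadcopter that flies around a cylinder.
Their convergence theorem gives first-order stationarity, which FB steps provide on their own.
Second-order stationarity was obtained for related methods in \cite{saddle}.
We ask what negative curvature contributes to the \emph{controller}.

Closed-loop guarantees for local solvers are mainly of three kinds.
Analyses of real-time iterations \cite{diehl,liao,zanelli} allow one or a few iterations per sample.
They require a Lipschitz branch of solutions and an initial guess close to it.
Suboptimal MPC \cite{scokaert,pannocchia} allows any descent method.
It requires an explicit terminal controller and an initial guess that reaches the terminal set.
Finally, Westenbroek et al.\ \cite{westenbroek} show that first-order stationary points are stabilizing under convexity and matching conditions, and give examples in which they are not.

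Obstacles and nonholonomic constraints pose a further difficulty, because they can rule out every continuous stabilizing state feedback \cite{brockett,koditschek}.
A vehicle behind an obstacle has to choose a side.
Discontinuous and hybrid feedbacks make this choice through an explicit selection rule \cite{clss,ancona,goebel}, and ideal MPC makes it through global optimization.
We show that a single TR step per sample can make it, on a smooth OCP with no switching logic and no terminal controller.

\subsection{Contributions}

For control-affine systems satisfying Assumption~\ref{as:main}, the contributions are as follows:
(\emph{i}) we construct an OCP for which one \pantr{} iteration per sample, at a sufficiently high sampling rate, gives constraint satisfaction, uniform practical convergence and near-optimal cost on any prescribed compact set of steerable states (Theorem~\ref{th:main});
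(\emph{ii}) we show that this holds for any prescribed horizon, from a cold start that takes one extra iteration per stage;
(\emph{iii}) we obtain exact convergence and an infinite-horizon cost bound when the linearization is stabilizable and the cost is strongly convex in the input;
(\emph{iv}) we prove that solvers described by continuous maps cannot give uniform practical convergence around an obstacle, and that time-invariant ones cannot give it for the nonholonomic integrator (Theorem~\ref{th:nogo}).
The last result holds for all horizons and smooth costs, and also covers solvers that may return any first-order stationary point.

Theorem~\ref{th:main} is an existence result, in the spirit of converse Lyapunov theorems.
The terminal cost is built offline from finitely many near-optimal trajectories.
We bound neither their number nor the sampling rate, and we make no claim for a quadratic terminal cost.
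The model is assumed to be exact.

Several ingredients have precedents.
Nonsmooth Lyapunov functions with concave kinks are due to Rifford \cite{rifford}, and patches or tubes along trajectories appear in \cite{ancona,goebel,tedrake}.
Smooth functions satisfying higher-order decrease conditions are used in \cite{motta}, and together with input noise in \cite{nishimura}.
Using the cost of the current iterate as a Lyapunov function comes from suboptimal MPC \cite{scokaert,pannocchia}.

\subsection*{Notation}

The Euclidean norm and inner product are $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$.
Matrices and higher derivatives carry the induced norms.
We write $\Pi_Q$ for the projection onto a closed convex set $Q$.
Smooth means $\mathcal C^\infty$.

\section{Problem statement and preliminaries}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x,u):=f_0(x)+G(x)u,\qquad x\in X,\quad u\in U,
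\end{equation}
where $X\subseteq\R^n$ is open, $U\subset\R^m$ is a compact box, $0\in X$ and $0\in\intr U$.
Given a stage cost $\ell$, let $V_\star(x)$ be the infimum of $\int_0^\infty\ell(x(t),u(t))\,dt$ over all measurable $U$-valued inputs whose trajectory from $x$ stays in $X$.

\begin{assumption}\label{as:main}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $f_0$ and $G$ are smooth and globally Lipschitz on $\R^n$, and $f_0(0)=0$.
\item $\ell:\R^n\times\R^m\to[0,\infty)$ is smooth and convex in $u$, with $\ell(0,0)=0$ and $\inf\{\ell(x,u)\mid\norm x\ge s,\ u\in U\}>0$ for all $s>0$.
\item $V_\star(x)\to0$ as $x\to0$.
\end{enumerate}
\end{assumption}

Assumption~\ref{as:main} is in force throughout, and $\Lambda$ denotes a common Lipschitz constant of the maps $f(\cdot,u)$, $u\in U$.
By (b) and (c), $\dom V_\star:=\{V_\star<\infty\}$ is the set of states that can be steered arbitrarily close to the origin within $X$.
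Continuous dependence on the initial state and (c) show that $V_\star$ is upper semicontinuous on this set.
The next assumption is used only where stated.

\begin{assumption}\label{as:lin}
The pair $(\partial_xf_0(0),G(0))$ is stabilizable, and $\nabla^2_{uu}\ell\succ0$ on $\R^n\times U$.
\end{assumption}

\subsection{Optimal control problem}

We use single shooting with $N\ge0$ stages of length $h$, the sampling time, followed by one Euler stage of length $\tau$.
The decision variable is $\uu=(u^0,\dots,u^{N-1},v)$.
Let $u(t)=u^j$ on $[jh,(j+1)h)$, and let $\xi$ be the resulting trajectory from $x$.
The OCP reads
\begin{equation}\tag{OCP}\label{eq:ocp}
\underset{\uu\in U^{N+1}}{\text{minimize}}\quad
\psi_N(x,\uu):=\int_0^{Nh}e^{-\alpha(Nh-t)}\big[\ell(\xi(t),u(t))+b(\xi(t))\big]\,dt+\lf(\xi(Nh),v),
\end{equation}
where
\begin{equation}\label{eq:lf}
\lf(z,v):=\tau\ell(z,v)+\tau r(v)+V\big(z+\tau f(z,v)\big).
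\end{equation}
The terminal cost $V$, the state penalty $b$ and the penalty $r$ on the last input are smooth and nonnegative.
They are to be designed, together with the small positive numbers $\alpha$ and $\tau$.
We call $(\xi(Nh),v)$ the \emph{terminal pair} of $(x,\uu)$.

\subsection{Forward-backward and trust-region steps}\label{sec:iteration}

Fix $x$ and $N$, and write $\psi=\psi_N(x,\cdot)$ and $Q=U^{N+1}$.
For a step size $\gamma>0$, the FB operator, its residual and the forward-backward envelope (FBE) \cite{stella} are
\begin{gather*}
T_\gamma(\uu):=\Pi_Q(\uu-\gamma\nabla\psi(\uu)),\qquad R_\gamma(\uu):=\tfrac1\gamma(\uu-T_\gamma(\uu)),\\
\varphi_\gamma(\uu):=\min_{\uu'\in Q}\ \psi(\uu)+\ip{\nabla\psi(\uu)}{\uu'-\uu}+\tfrac1{2\gamma}\norm{\uu'-\uu}^2 .
\end{gather*}
The minimum is attained at $T_\gamma(\uu)$, and $\varphi_\gamma\le\psi$ on $Q$.
If $\nabla\psi$ is $L$-Lipschitz on a convex set containing $Q$ and $\uu$, and $\gamma\le1/(2L)$, the descent lemma gives
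\begin{equation}\label{eq:fb}
\psi(T_\gamma(\uu))\le\varphi_\gamma(\uu)-\tfrac\gamma4\norm{R_\gamma(\uu)}^2 .
\end{equation}

One iteration of \pantr{} \cite[Alg.~1]{pantr}, with radius $\Delta>0$ and acceptance threshold $\mu\in(0,1)$, proceeds from $\uu\in Q$ as follows.
Set $\uh=T_\gamma(\uu)$, $\hat R=R_\gamma(\uh)$ and $B=\nabla^2\psi(\uh)$.
Let $\J$ contain the indices at which $\uh-\gamma\nabla\psi(\uh)$ lies strictly between its bounds, and let $\K$ contain the others.
Put $d_\K=-\gamma\hat R_\K$, and let $d_\J$ be any global solution of
\begin{equation}\label{eq:tr}
\underset{\norm{d_\J}\le\Delta}{\text{minimize}}\quad q^\J(d_\J):=\tfrac12\ip{d_\J}{B_{\J\J}d_\J}+\ip{\hat R_\J+B_{\J\K}d_\K}{d_\J}.
\end{equation}
With $q(d):=q^\J(d_\J)-\frac1{2\gamma}\norm{d_\K}^2$, the step is accepted if
\begin{equation}\label{eq:accept}
q(d)<0\quad\text{and}\quad\varphi_\gamma(\uh+d)\le\varphi_\gamma(\uh)+\mu\,q(d).
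\end{equation}
The new iterate is $\uh+d$ in that case, and $\uh$ otherwise.
Since it may be infeasible, we return its image under $T_\gamma$ and denote that point by $\PP_x(\uu)$.
The same radius is used at every call.
We require an exact solution of \eqref{eq:tr}, so the truncated conjugate gradient variant of \cite{pantr} is not covered.

\section{Real-time \pantr{}}\label{sec:main}

This section designs \eqref{eq:ocp} and analyzes the closed loop.
We first bound the optimal cost by a minimum of quadratics, and then smooth its kinks into regions of negative curvature.
This yields an alternative: either shifting the input sequence is harmless, or one \pantr{} iteration gains more than the shift loses.

The following data are fixed throughout the section:
\begin{equation}\label{eq:data}
\text{a compact }X_0\subset\dom V_\star,\qquad\text{a continuous }\beta\ge V_\star\text{ on }X_0,\qquad\bar T\ge0,\qquad\varepsilon>0,\qquad\mu\in(0,1).
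\end{equation}
Here $\bar T$ bounds the horizon $Nh$.
If $V_\star$ is continuous on $X_0$, one may take $\beta=V_\star$.
In general, $V_\star$ is the pointwise infimum of the admissible $\beta$.

Let $A:=4+\max_{X_0}\beta$.
Choose $\alpha\in(0,\min\{1,\varepsilon\}]$ so small that
\begin{equation}\label{eq:chi}
\chi:=e^{-\alpha(\bar T+1)}\ge\tfrac12,\qquad(\chi^{-1}-1)A\le\tfrac\varepsilon2 .
\end{equation}
A trajectory needs a definite time to pass from $\norm x=\varepsilon$ to $\norm x=\varepsilon/2$.
By Assumption~\ref{as:main}(b), there is therefore a $\nu>0$ such that every trajectory with inputs in $U$ satisfies
\begin{equation}\label{eq:nu}
\textstyle\int_t^{t+1}\ell(x,u)\le\nu\quad\Longrightarrow\quad\norm{x(t)}\le\varepsilon .
\end{equation}
Finally, choose $a>0$ so small that
\begin{equation}\label{eq:a}
\bar a:=(2\Lambda+1)a\quad\text{and}\quad a_1:=3a+8\bar a/\alpha\quad\text{satisfy}\quad12a_1\le\min\{1,\varepsilon,\nu\}.
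\end{equation}
Note that $3\bar a\le a_1$.

\subsection{A piecewise quadratic bound on the cost}

The first lemma surrounds a single trajectory by quadratics.

\begin{lemma}\label{lem:tube}
Let $\xi:[0,t_1]\to X$, $t_1>0$, be a trajectory with continuous input $\upsilon:[0,t_1]\to\intr U$.
Let $c>0$ be a $\mathcal C^1$ function with $\dot c+\ell(\xi,\upsilon)<0$, and let $E$ be an open neighborhood of $\xi(t_1)$.
There are finitely many times $s_j$, one of them $0$, and numbers $\kappa_j>0$ such that the functions $W_j(y):=c(s_j)+\kappa_j\norm{y-\xi(s_j)}^2$ satisfy $\{W_j\le A\}\subset X$ and
\begin{equation}\label{eq:tube}
y\notin E,\quad W_j(y)=\min_kW_k(y)\le A\quad\Longrightarrow\quad\ell(y,\upsilon(s_j))+\ip{\nabla W_j(y)}{f(y,\upsilon(s_j))}<0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $W(y,s):=c(s)+\kappa e^{-2\Lambda s}\norm{y-\xi(s)}^2$.
Since $f(\cdot,\upsilon(s))$ is $\Lambda$-Lipschitz,
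\begin{equation}\label{eq:transport}
\partial_sW(y,s)+\ip{\nabla_yW(y,s)}{f(y,\upsilon(s))}\le\dot c(s).
\end{equation}
Fix $\kappa$ so large that $W(y,s)\le A$ implies $y\in X$, $\dot c(s)+\ell(y,\upsilon(s))<0$ and, when $s=t_1$, $y\in E$.
Take $W_j=W(\cdot,s_j)$ on a uniform grid of $[0,t_1]$.

Suppose that \eqref{eq:tube} fails on arbitrarily fine grids.
The offending pairs $(y,s_j)$ are bounded, so they have a cluster point $(y,s)$.
It satisfies $y\notin E$, $W(y,s)=\min W(y,\cdot)\le A$ and $\ell(y,\upsilon(s))+\ip{\nabla_yW(y,s)}{f(y,\upsilon(s))}\ge0$.
The first two properties give $s<t_1$, and hence $\partial_sW(y,s)\ge0$.
Then \eqref{eq:transport} yields $\dot c(s)+\ell(y,\upsilon(s))\ge0$, a contradiction.
\end{proof}

Finitely many such tubes, together with one quadratic at the origin, cover $X_0$.

\begin{lemma}\label{lem:pieces}
There are strongly convex quadratics $W_0,\dots,W_M$ and affine maps $u_0,\dots,u_M:\R^n\to\R^m$ with the following properties, where
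\[
w:=\min_iW_i,\qquad S:=\{w\le A\},\qquad D_i(y):=\ell(y,u_i(y))+\ip{\nabla W_i(y)}{f(y,u_i(y))}.
\]
\begin{enumerate}[label=(\roman*)]
\item $S$ is a compact subset of $X$, and $w<\beta+a$ on $X_0$.
\item $W_0$ is a quadratic form, and $m_0:=\min_{i\ge1}\min W_i>0$.
\item Let $y\in S$ and $W_i(y)=w(y)$. Then $u_i(y)\in\intr U$. If $i\ge1$, then $D_i(y)<0$. If $i=0$, then $w(y)<a$ and $D_0(y)<\bar a$.
\item Under Assumption~\ref{as:lin}, $D_0(y)\le-\norm y^2$ whenever $W_0(y)\le A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a closed ball $\mathbb B\subset X$ about the origin on which $V_\star<a$ and $\ell(\cdot,0)<a$.
Without Assumption~\ref{as:lin}, set $u_0=0$ and $W_0=\kappa\norm{\cdot}^2$.
Then $D_0<a+2\Lambda W_0$ on $\mathbb B$.
Under Assumption~\ref{as:lin}, let $u_0$ be a linear feedback that stabilizes the linearization.
After shrinking $\mathbb B$, the Lyapunov equation provides $Y\succ0$ such that $2\ip{Yy}{f(y,u_0(y))}\le-\norm y^2$ and $u_0(y)\in\intr U$ on $\mathbb B$.
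Set $W_0(y)=\kappa\ip y{Yy}$.
Since $\ell(y,u_0(y))=O(\norm y^2)$, we get $D_0(y)\le-\norm y^2$ on $\mathbb B$ for large $\kappa$.
In both cases, fix $\kappa$ large enough that also $\{W_0\le A\}\subset\mathbb B$.

Let $x\in X_0$, and pick $c_0>0$ with $V_\star(x)<\beta(x)+a-2c_0$.
Some admissible trajectory from $x$ has cost below $\beta(x)+a-2c_0$.
By Assumption~\ref{as:main}(b), it lies in $E:=\{W_0<c_0\}$ at some time $t_1>0$.
The sets $X$ and $E$ are open, and continuous $\intr U$-valued inputs are $L^1$-dense among $U$-valued ones.
We may thus assume that the input on $[0,t_1]$ is of this type.
Apply Lemma~\ref{lem:tube} with
\[
\textstyle c(s)=2c_0-c_0s/t_1+\int_s^{t_1}\ell(\xi,\upsilon),
\]
and attach to each quadratic the constant input $\upsilon(s_j)$.
All these quadratics are at least $c_0$, so they exceed $W_0$ on $E$.
One of them is below $\beta+a$ near $x$.

By compactness, finitely many such families give $w<\beta+a$ on $X_0$.
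The same construction, with $(\mathbb B,0)$ in place of $(X_0,\beta)$, adds finitely many families that give $w<a$ on $\mathbb B$.
Claims (i), (ii) and (iv) now hold.
In (iii), if $i\ge1$, then $y$ lies outside the set $E$ of the family of $W_i$, and \eqref{eq:tube} applies.
If $i=0$, then $y\in\mathbb B$, so $W_0(y)=w(y)<a$ and $D_0(y)<\bar a$.
\end{proof}

Set $a_0:=a$ in general, and $a_0:=\min\{a,m_0/2\}$ under Assumption~\ref{as:lin}.
In both cases $D_i(y)<0$ whenever $a_0\le W_i(y)=w(y)\le A$.
By compactness, there are $\delta\in(0,\bar a]$, $\eta_0\in(0,\min\{1,m_0/2\})$ and a compact box $U'\subset\intr U$ with $0\in\intr U'$ such that
\begin{equation}\label{eq:margin}
y\in S,\quad W_i(y)\le w(y)+\eta_0\quad\Longrightarrow\quad
\begin{cases}
u_i(y)\in U'\ \text{ and }\ D_i(y)\le\bar a,\\
D_i(y)\le-3\delta\ \text{ if }\ w(y)\ge a_0 .
\end{cases}
\end{equation}

\subsection{From kinks to negative curvature}

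Let $\omega:\R\to[0,\infty)$ be smooth and zero on $(-\infty,-1]$, with $\omega(0)=1$ and $\omega''\ge\omega'>0$ on $(-1,\infty)$.
For instance, take $\omega'(t)$ proportional to $\exp(t-1/(1+t))$.
For $\eta\in(0,\eta_0]$, define the terminal cost $V$ by
\begin{equation}\label{eq:V}
\sum_{i=0}^M\omega\Big(\frac{V(y)-W_i(y)}\eta\Big)=1 .
\end{equation}

\begin{lemma}\label{lem:soft}
The function $V$ is smooth and nonnegative, and $w-\eta<V\le w$.
Moreover, $V=W_0$ on $\{w<m_0/2\}$.
At every $y$ there are weights $\theta_i\ge0$ with sum $1$, positive only if $W_i(y)<w(y)+\eta$, such that
\begin{equation}\label{eq:soft}
\nabla V=\sum_i\theta_i\nabla W_i,\qquad
\nabla^2V\preceq\sum_i\theta_i\Big[\nabla^2W_i-\tfrac1\eta(\nabla W_i-\nabla V)(\nabla W_i-\nabla V)^\top\Big].
\end{equation}
\end{lemma}

\begin{proof}
As a function of $V$, the left-hand side of \eqref{eq:V} vanishes up to $w-\eta$, has a positive derivative afterwards, and is at least $1$ at $w$.
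Hence $V$ is well defined, smooth and within the stated bounds.
At each $y$, either $V=W_0$ or $V>W_i-\eta>m_0/2$ for some $i\ge1$.
This gives $V\ge0$, and $V=W_0$ on $\{w<m_0/2\}$.

Let $\omega_i'$ and $\omega_i''$ be the derivatives of $\omega$ at $(V-W_i)/\eta$, and set $\theta_i=\omega_i'/\sum_j\omega_j'$.
Differentiating \eqref{eq:V} once gives $\sum_i\omega_i'(\nabla V-\nabla W_i)=0$.
Differentiating again gives
\[
\sum_i\omega_i'(\nabla^2V-\nabla^2W_i)=-\frac1\eta\sum_i\omega_i''(\nabla W_i-\nabla V)(\nabla W_i-\nabla V)^\top,
\]
and \eqref{eq:soft} follows from $\omega_i''\ge\omega_i'$.
\end{proof}

We next fix the two penalties, neither of which depends on $\tau$ or $\eta$.
Let $S_k:=\{y\mid\dist(y,S)\le k\varrho\}$, where $\varrho>0$ is such that $S_2\subset X$.
Crossing $S_2\setminus S_{3/2}$ takes a definite time.
We can therefore choose a smooth $b\ge0$ that vanishes on $S_1$ and satisfies
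\begin{equation}\label{eq:b}
\textstyle\int b(\xi(t))\,dt>2A\quad\text{for every trajectory with inputs in $U$ that ends in $S_1$ and is not contained in $S_2$.}
\end{equation}

Choose $\vartheta\in(0,1]$ such that $U'$ has distance at least $3\vartheta$ from the boundary of $U$.
Let $C_0$ bound $\norm{\nabla_u\ell(z,v)+G(z)^\top\nabla W_i(y)}$ over all $i$, $z\in S_1$, $v\in U$ and $y\in S$.
Take $r(v)=\sum_jr_j(v_j)$ smooth, convex, nonnegative and zero on $U'$, with $|r_j'(v_j)|\ge C_0+1$ whenever $v_j$ is within $2\vartheta$ of one of its bounds.

For $(z,v)\in\R^n\times U$, write $y:=z+\tau f(z,v)$ and
\begin{align*}
g(z,v)&:=\tfrac1\tau\nabla_v\lf(z,v)=\nabla_u\ell(z,v)+\nabla r(v)+G(z)^\top\nabla V(y),\\
H(z,v)&:=\ell(z,v)+\ip{\nabla_z\lf(z,v)}{f(z,v)}.
\end{align*}
The function $H$ bounds the rate at which the cost grows when the last input is held for a longer time.
We call $(z,v)$ \emph{nearly second-order stationary} if
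\begin{equation}\label{eq:sosp}
\norm{g(z,v)}\le\tau\quad\text{and}\quad\nabla^2_{vv}\lf(z,v)\succeq-I .
\end{equation}
From now on, $C$ denotes positive constants that are independent of $\tau$, $h$ and $N$, and may change from line to line.

\begin{proposition}\label{prop:H}
Let $\eta=\tau^4$ with $\tau>0$ sufficiently small.
Then $\lf(x,v)\le\beta(x)+2a$ on $X_0\times U$.
Moreover, every $(z,v)\in\R^n\times U$ with $\lf(z,v)\le A-1$ satisfies the following.
\begin{enumerate}[label=(\roman*)]
\item $y\in S$, $z\in S_{1/2}$, $\lf(z,v)\le w(y)+a$ and $\norm{g}\le C$.
\item If $s\ge0$ and $s\norm g\le\vartheta$, then $v-sg\in U$. If $\norm g<1$, then $v$ has distance at least $2\vartheta$ from the boundary of $U$.
\item If \eqref{eq:sosp} holds, then $H\le2\bar a$. If in addition $w(y)\ge a_0$, then $H\le-2\delta$.
\item Under Assumption~\ref{as:lin}, if $w(y)<a_0$, then $H\le-(\norm z+\norm v)^2/C+C\norm g^2$.
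\end{enumerate}
\end{proposition}

\begin{proof}
The first claim follows from $V\le w$ and Lemma~\ref{lem:pieces}(i).
If $\lf(z,v)\le A-1$, then $w(y)\le V(y)+\eta\le A$, so $y\in S$.
From $\norm{z-y}\le\tau\norm{f(y,v)}+\tau\Lambda\norm{z-y}$ we get $\norm{z-y}\le C\tau$.
Write $p:=\nabla V(y)$ and $p_i:=\nabla W_i(y)$.
By \eqref{eq:soft}, $p$ is a convex combination of the $p_i$, so $\norm p\le C$ and $\norm{g-\nabla r(v)}\le C_0$.
This proves (i).
It also shows that, when $v_j$ is within $2\vartheta$ of a bound, $|g_j|\ge1$ and $-g_j$ points away from that bound.
Every side of $U$ has length at least $6\vartheta$, so (ii) follows.

For the remaining claims, consider the convex function
\[
k(u):=\ell(z,u)+r(u)+\ip p{f(z,u)},
\]
whose gradient at $v$ is $g$.
Differentiating \eqref{eq:lf} gives
\begin{equation}\label{eq:Hk}
H=k(v)-r(v)+\tau\ip{\nabla_x\ell(z,v)+\partial_xf(z,v)^\top p}{f(z,v)}.
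\end{equation}

Assume \eqref{eq:sosp}.
Let $\theta_i>0$ and write $u_i=u_i(y)$, so that $u_i\in U'$ and $r(u_i)=0$.
By \eqref{eq:Hk}, convexity of $k$ and $\norm{z-y}\le C\tau$,
\[
H\le k(u_i)+C\tau\le D_i(y)+\ip{p-p_i}{f_0(z)+G(z)u_i}+C\tau .
\]
Averaging with the weights $\theta_i$ cancels the term containing $f_0$.
Thus
\[
H\le\sum_i\theta_iD_i(y)+C\sqrt\Sigma+C\tau,\qquad\text{where }\ \Sigma:=\sum_i\theta_i\norm{G(z)^\top(p_i-p)}^2 .
\]
The curvature condition controls $\Sigma$.
Indeed, $\nabla^2_{vv}\lf=\tau\nabla^2_{uu}\ell+\tau\nabla^2r+\tau^2G(z)^\top\nabla^2V(y)G(z)$, so \eqref{eq:sosp} and \eqref{eq:soft} give
\[
-m\le\tr\nabla^2_{vv}\lf\le C-\tau^2\Sigma/\eta .
\]
Hence $\Sigma\le C\tau^2$ and $H\le\sum_i\theta_iD_i(y)+C\tau$.
Claim (iii) follows from \eqref{eq:margin} once $C\tau\le\delta$.

In (iv) we have $V=W_0$ near $y$, so $p=\nabla W_0(y)$ and $u_0(y)\in U'$.
Put $s:=\norm z+\norm v$.
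Since $f$ and $\nabla\ell$ vanish at $(0,0)$, the norms of $f(z,v)$, $\nabla\ell(z,v)$, $y$ and $p$ are at most $Cs$, and $\norm{z-y}\le C\tau s$.
The function $k$ is now strongly convex on $U$, uniformly in $\tau$.
As $\norm{\nabla k(0)}\le C(\norm z+\norm y)$, this gives $\norm v\le C(\norm g+\norm z+\norm y)$.
For small $\tau$ it follows that
\begin{equation}\label{eq:s}
s\le C(\norm g+\norm y).
\end{equation}
Strong convexity also gives $k(v)\le k(u_0(y))+C\norm g^2$, while $k(u_0(y))\le D_0(y)+C\tau s^2$.
By \eqref{eq:Hk} and Lemma~\ref{lem:pieces}(iv), $H\le-\norm y^2+C\norm g^2+C\tau s^2$.
Together with \eqref{eq:s}, this proves (iv) for small $\tau$.
\end{proof}

The quantity $\Sigma$ has a simple meaning.
Behind an obstacle, the pieces that pass on the left and on the right pull the input in different directions.
Their pulls can cancel in the gradient, but their disagreement $\Sigma$ then appears as negative curvature.

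\subsection{Progress of a single iteration}

Fix $\tau\in(0,\min\{1,\varepsilon\}]$ as in Proposition~\ref{prop:H}.
This completes the design of \eqref{eq:ocp}.
We need derivative bounds that are uniform in the number of stages.
There is an $L\ge1$ such that, for $h\le1$, $Nh\le\bar T$, $x\in S_2$ and $\uu\in(U+[-1,1]^m)^{N+1}$, the function $\psi=\psi_N(x,\cdot)$ satisfies
\begin{equation}\label{eq:L}
\norm{\nabla^j\psi}\le L\quad(j=1,2,3),\qquad
\norm{\nabla^2\psi-\operatorname{diag}(0,\nabla^2_{vv}\psi)}\le L\sqrt h .
\end{equation}
To see this, note that all these trajectories stay in one compact set.
A unit direction in $(u^0,\dots,u^{N-1})$ defines a step function $d$ with $\norm d_{L^\infty}\le1$ and $\norm d_{L^1}\le(\bar Th)^{1/2}$.
By the variational equations and Gr\"onwall's inequality, the variations of $\xi$ of orders one to three in such directions are $O(\sqrt h)$.
By the chain rule, so is every derivative of $\psi$ of order at most three that involves such a direction.
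The derivatives in $v$ alone are those of $\lf$, and are bounded.

\begin{proposition}\label{prop:step}
There are $\gamma,\Delta,c_\star,h_0>0$ with the following property.
Let $h\le h_0$, $Nh\le\bar T$, $\uu\in U^{N+1}$ and $\psi_N(x,\uu)\le A-1$, and let $(z,v)$ be the terminal pair.
Then the decrease $\psi_N(x,\uu)-\psi_N(x,\PP_x(\uu))$ is at least $\frac{\gamma\tau^2}4\norm{g(z,v)}^2$.
If \eqref{eq:sosp} fails, it is also at least $c_\star$.
\end{proposition}

\begin{proof}
Proposition~\ref{prop:H}(i), \eqref{eq:chi} and \eqref{eq:b} show that
\begin{equation}\label{eq:safe}
\psi_N(x,\uu)\le A-1\quad\Longrightarrow\quad\xi([0,Nh])\subset S_2 .
\end{equation}
In particular $x\in S_2$, so \eqref{eq:L} applies.
Set $\Delta:=\min\{\vartheta,(1-\mu)/L\}$.
Choose $\gamma\le1/(2L)$ such that $\gamma\tau\norm g\le\vartheta$ for all pairs covered by Proposition~\ref{prop:H}.
The point $\uh+d$ lies in the enlarged box of \eqref{eq:L}, because its $\K$-components are those of $T_\gamma(\uh)$ and $\norm{d_\J}\le1$.
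By \eqref{eq:fb} and \eqref{eq:accept},
\begin{equation}\label{eq:chain}
\psi(\PP_x(\uu))\le\varphi_\gamma(\uh)\le\psi(\uh)\le\psi(\uu)-\tfrac\gamma4\norm{R_\gamma(\uu)}^2,
\end{equation}
and an accepted step improves the first inequality by $\mu|q(d)|$.
By Proposition~\ref{prop:H}(ii), the $v$-block of $R_\gamma(\uu)$ equals $\tau g(z,v)$.
This proves the first claim.

Let $\sigma\in(0,\tau^2/3]$, to be fixed below, and suppose that \eqref{eq:sosp} fails.
If $\norm{R_\gamma(\uu)}>\sigma$, the decrease is at least $\gamma\sigma^2/4$.
Otherwise $\norm g\le\tau$, so $\nabla^2_{vv}\psi(\uu)$ has an eigenvalue below $-1$.
We show that the TR step is then accepted.
Write $o(1)$ for quantities that tend to zero as $(\sigma,h)\to0$, uniformly in $N$, $x$ and $\uu$.

The map $T_\gamma$ is $2$-Lipschitz on $Q$, so $\norm{\hat R}\le2\sigma<\tau$.
Since $\psi(\uh)\le A-1$, Proposition~\ref{prop:H}(ii) applies to the terminal pair of $\uh$.
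It shows that $\nabla_v\psi(\uh)$ is the $v$-block of $\hat R$, and that the last input of $\uh$ has distance at least $2\vartheta$ from the boundary of $U$.
The forward step moves this input by at most $\vartheta$, so all its indices belong to $\J$.
Further, $\norm{\uh-\uu}\le\gamma\sigma$, so $B_{vv}$ has an eigenvalue below $-\frac12$.
Testing \eqref{eq:tr} with a corresponding eigenvector of length $\Delta$ and suitable sign gives
\begin{equation}\label{eq:q}
q(d)\le-\Delta^2/4 .
\end{equation}

Both $d_\K$ and the linear term in \eqref{eq:tr} are $o(1)$.
By the optimality conditions for TR subproblems \cite[Cor.~7.2.2]{conn}, there is a $\lambda$ with
\[
(B_{\J\J}+\lambda I)d_\J=-\hat R_\J-B_{\J\K}d_\K,\qquad B_{\J\J}+\lambda I\succeq0 .
\]
The second condition forces $\lambda\ge\frac12$.
By \eqref{eq:L}, the rows of $B$ outside the $v$-block form a matrix of norm $o(1)$.
The first condition then shows that $\norm{d-\bar d}=o(1)$, where $\bar d:=(0,\dots,0,d_v)$.
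In particular, $q(d)=\frac12\ip{d_v}{B_{vv}d_v}+o(1)$.

The point $\uh+\bar d$ is feasible because $\Delta\le\vartheta$.
Inserting it in the definition of the FBE and expanding $\psi$ about $\uh$, we obtain
\[
\varphi_\gamma(\uh+d)\le\psi(\uh+\bar d)+o(1)\le\psi(\uh)+q(d)+\tfrac L6\Delta^3+o(1).
\]
Also $\varphi_\gamma(\uh)=\psi(\uh)-\gamma\ip{\nabla\psi(\uh)}{\hat R}+\frac\gamma2\norm{\hat R}^2=\psi(\uh)+o(1)$.
With \eqref{eq:q} and $L\Delta\le1-\mu$, this gives
\[
\varphi_\gamma(\uh+d)-\varphi_\gamma(\uh)-\mu q(d)\le-\tfrac{1-\mu}{12}\Delta^2+o(1).
\]
Fix $\sigma$ and $h_0\le1$ so that the right-hand side is negative.
Then \eqref{eq:accept} holds, and the claim follows with $c_\star=\min\{\gamma\sigma^2,\mu\Delta^2\}/4$.
\end{proof}

\subsection{The closed loop}

Algorithm~\ref{alg:rt} uses the usual shifted warm start.
Its initial sequence is grown from an arbitrary input, with one iteration per stage.
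For $N=0$ there is no start-up phase, and the applied input is $v$.

\begin{algorithm}[ht]
\caption{Real-time \pantr{}}\label{alg:rt}
\begin{algorithmic}
\State Choose any $v\in U$ and set $\uu\gets(v)$.
\For{$j=1,\dots,N$}
\State Append a copy of the last entry of $\uu$, and set $\uu\gets\PP_{x(0)}(\uu)$.
\EndFor
\For{$k=0,1,2,\dots$}
\State Apply the first entry of $\uu$ on $[kh,(k+1)h)$.
\State Append a copy of the last entry of $\uu$, delete the first entry, and set $\uu\gets\PP_{x((k+1)h)}(\uu)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:main} hold, and let $X_0,\beta,\bar T,\varepsilon,\mu$ be as in \eqref{eq:data}.
There exist smooth nonnegative functions $V,b,r$ and numbers $\alpha,\tau\in(0,\varepsilon]$ and $\gamma,\Delta,h_0,t_0>0$ with the following property.
For all $h\in(0,h_0]$, all $N$ with $Nh\le\bar T$, all $x(0)\in X_0$ and every initial $v\in U$, the closed loop of Algorithm~\ref{alg:rt} satisfies:
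\begin{enumerate}[label=(\roman*)]
\item $x(t)\in X$ and $u(t)\in U$ for all $t\ge0$;
\item $\norm{x(t)}\le\varepsilon$ for all $t\ge t_0$;
\item $\int_0^t\ell(x,u)\le\beta(x(0))+\varepsilon+\varepsilon t$ for all $t\ge0$.
\end{enumerate}
If Assumption~\ref{as:lin} also holds, the design can be chosen so that, in addition:
\begin{enumerate}[label=(\roman*),start=4]
\item $x(t)\to0$ and $\int_0^\infty\ell(x,u)\le\beta(x(0))+\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the design above and reduce $h_0$ finitely many times.
Consider one pass through either loop.
Let $\Psi$ and $\Psi^+$ be the OCP costs before and after it, and suppose that $\Psi\le A-2$.
Write $\Psi=\mathcal I+\lf(z,v)$, where $(z,v)$ is the terminal pair and $\mathcal I$ is the integral term.
Let $\Gamma$ be the integral of $\ell$ along the plant trajectory during the pass, with $\Gamma=0$ in the start-up phase.

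Let $z(\cdot)$ be the trajectory from $z$ with constant input $v$.
Put $z':=z(h)$ and $y':=z'+\tau f(z',v)$.
Since $z\in S_{1/2}$, we have $z([0,h])\subset S_1$ for small $h_0$, and $b$ vanishes there.
After the append step the cost is therefore
\[
e^{-\alpha h}\mathcal I+\int_0^he^{-\alpha(h-s)}\ell(z(s),v)\,ds+\lf(z',v)\ \le\ \Psi-\tfrac{\alpha h}2\mathcal I+\int_0^hH(z(s),v)\,ds .
\]
In the second loop, deleting the first stage lowers this by at least $\chi\Gamma$.
The resulting guess has terminal pair $(z',v)$.
Its cost is at most $A-1$ for small $h_0$, because $H$ is bounded on $S_1\times U$.
Hence Propositions~\ref{prop:H} and~\ref{prop:step} apply to it.
Let $\Theta$ be $\int_0^hH(z(s),v)\,ds$ minus the decrease achieved by the \pantr{} iteration.
Then
\begin{equation}\label{eq:master}
\Psi^+\le\Psi-\tfrac{\alpha h}2\mathcal I-\chi\Gamma+\Theta .
\end{equation}

We bound $\Theta$ for small $h_0$, using that $H(z(s),v)=H(z',v)+O(h)$ uniformly.
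\begin{enumerate}[label=(\alph*)]
\item If $(z',v)$ violates \eqref{eq:sosp}, then $\Theta\le O(h)-c_\star\le-\delta h$.
\item If $(z',v)$ satisfies \eqref{eq:sosp} and $w(y')\ge a_0$, then $\Theta\le-\delta h$ by Proposition~\ref{prop:H}(iii).
\item Otherwise, Proposition~\ref{prop:H}(iii) gives $\Theta\le3\bar ah$, and Proposition~\ref{prop:H}(i) gives $\lf(z,v)\le\lf(z',v)+O(h)\le3a$.
\end{enumerate}
In case (c), $\Psi\ge a_1$ implies $\mathcal I\ge8\bar a/\alpha$, so that $\Theta-\frac{\alpha h}2\mathcal I\le-\bar ah\le-\delta h$.
In all cases, therefore,
\begin{equation}\label{eq:rec}
\Psi^++\chi\Gamma\le\Psi+a_1h,\qquad\text{and}\qquad\Psi^+\le\Psi-\delta h\ \text{ if }\ \Psi\ge a_1 .
\end{equation}

In particular, $\Psi^+\le\max\{\Psi,2a_1\}$.
The very first cost is $\lf(x(0),v)\le\beta(x(0))+2a$.
By induction, all costs are at most $\beta(x(0))+2a_1\le A-2$, and \eqref{eq:rec} holds for every pass.
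For $N\ge1$, the plant follows the first predicted stage, which lies in $S_2$ by \eqref{eq:safe}.
For $N=0$, it follows $z(\cdot)$, which lies in $S_1$.
This proves (i).

Let $\Psi_k$ be the cost at time $kh$.
Summing \eqref{eq:rec} gives
\begin{equation}\label{eq:sum}
\textstyle\int_{jh}^{kh}\ell(x,u)\le\chi^{-1}\big(\Psi_j+a_1(k-j)h\big),\qquad0\le j\le k .
\end{equation}
Take $j=0$ and $k=\lceil t/h\rceil$.
By \eqref{eq:chi}, the right-hand side is at most $\beta(x(0))+\frac\varepsilon2+6a_1+2a_1t$, and (iii) follows from \eqref{eq:a}.

By \eqref{eq:rec}, $\Psi_j\le2a_1$ whenever $jh\ge A/\delta$.
For $t\ge t_0:=A/\delta+1$, the interval $[t,t+1]$ is contained in some $[jh,kh]$ with $jh\ge A/\delta$ and $(k-j)h\le3$.
Then \eqref{eq:sum} gives $\int_t^{t+1}\ell\le10a_1\le\nu$, and (ii) follows from \eqref{eq:nu}.

Finally, let Assumption~\ref{as:lin} hold.
We claim that $\Theta\le0$ in case (c) as well.
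The maps $\nabla\ell$, $\nabla_z\lf$ and $f$ vanish at $(0,0)$, and hence so does $\nabla H$.
By Gr\"onwall's inequality, $\norm{z(s)-z'}\le O(h)(\norm{z'}+\norm v)$.
With Proposition~\ref{prop:H}(iv), we obtain for small $h_0$
\[
H(z(s),v)\le H(z',v)+O(h)(\norm{z'}+\norm v)^2\le C\norm{g(z',v)}^2 .
\]
Proposition~\ref{prop:step} now gives $\Theta\le(Ch-\gamma\tau^2/4)\norm{g(z',v)}^2\le0$.
Summing \eqref{eq:master} yields $\int_0^\infty\ell\le\chi^{-1}\Psi_0\le\beta(x(0))+\varepsilon$.
In particular $\int_t^{t+1}\ell\to0$.
An implication of the form \eqref{eq:nu} holds for every radius, so $x(t)\to0$.
\end{proof}

The proof never follows a branch of minimizers, so local solutions may be degenerate, split or disappear along the way.
It draws its guaranteed progress from the last input, and otherwise uses only that the cost does not increase.
The theorem thus remains valid if $\PP_x(\uu)$ is replaced by any feasible point of no greater cost, for example the result of further descent iterations.

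\subsection{Dropping the warm start}

If the look-ahead $\tau$ is much shorter than the sampling time, second-order stationarity suffices without a warm start.
Call $v\in U$ \emph{second-order stationary} if it is stationary on $U$ and the Hessian is positive semidefinite on the components that are not at a bound.

\begin{proposition}\label{prop:cold}
Consider the design above with $\tau$ sufficiently small, $N=0$ and $h=\sqrt\tau$.
Suppose that at each sample an arbitrary second-order stationary point of $\lf(x(kh),\cdot)$ is applied.
Then claims (i)--(iii) of Theorem~\ref{th:main} hold for all $x(0)\in X_0$.
\end{proposition}

\begin{proof}
Let $z=x(kh)$ satisfy $V(z)\le A-2$.
Then $z\in S$, and $\lf(z,\cdot)\le A-1$ on $U$ for small $\tau$.
By Proposition~\ref{prop:H}(ii), a stationary $v$ has $g=0$ and lies in $\intr U$.
Hence the applied input satisfies \eqref{eq:sosp}.
The state stays in $S_1$ until the next sample $z'$, and $z'-y=hf(z,v)+O(h^2)$ because $\tau=h^2$.
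By \eqref{eq:soft}, $\nabla^2V\preceq CI$, and $\norm{\nabla V}\le C$ on $S_1$.
With \eqref{eq:Hk}, this gives
\[
V(z')+\Gamma\le V(y)+h\ip{\nabla V(y)}{f(z,v)}+h\ell(z,v)+Ch^2\le V(z)+hH(z,v)+Ch^2 .
\]
Also, $V(z)\ge a_1$ implies $w(y)\ge a_0$ for small $\tau$.
By Proposition~\ref{prop:H}(iii), \eqref{eq:rec} holds with $\Psi=V(z)$ and $\Psi^+=V(z')$.
The claims follow from \eqref{eq:rec} as before.
\end{proof}

\section{Limits of continuous solvers}

We now show that no design of the OCP gives the same guarantee for the usual first-order iterations.
Let $F_h(x,u)$ be the state reached from $x$ after time $h$ under the constant input $u$.

\begin{definition}\label{def:scheme}
A \emph{continuous scheme} consists of a sampling time $h>0$, a nonempty compact convex subset $Z$ of a Euclidean space, and continuous maps $\pi:Z\to U$ and $\Phi_k:\R^n\times Z\times Z\to Z$, $k\ge0$.
A \emph{run} from $x_0$ with initial guess $\zeta_{-1}\in Z$ is any solution of
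\begin{equation}\label{eq:run}
\zeta_k=\Phi_k(x_k,\zeta_{k-1},\zeta_k),\qquad x_{k+1}=F_h(x_k,\pi(\zeta_k)).
\end{equation}
\end{definition}

Runs exist by Brouwer's theorem.
For an OCP with input bounds, any horizon and any smooth cost $\psi$, let $\zeta$ be the input sequence and $\pi(\zeta)$ its first entry.
If $\Phi_k$ ignores its last argument, it can describe any fixed number of FB steps with prescribed step sizes, started from the shifted guess.
It can also describe a fixed number of box-constrained quadratic programming steps whose Hessians are positive definite and continuous in the data, as in regularized Gauss--Newton methods.
The choice $\Phi_k(x,\zeta,\zeta')=\Pi_Z(\zeta'-\nabla_{\zeta'}\psi(x,\zeta'))$ describes a solver that may return any first-order stationary point.
In this last case the closed loop is set-valued and may have no continuous selection, so the classical obstructions \cite{brockett,koditschek} do not apply directly.

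\begin{theorem}\label{th:nogo}
Consider any continuous scheme for \eqref{eq:sys}.
\begin{enumerate}[label=(\roman*)]
\item Let $P:\R^n\to\R^{n'}$, $n'\ge2$, be a coordinate projection, and let $o\in\R^{n'}\setminus P(X)$.
Suppose that $X_0\subset X$ surrounds $o$: there are $R>0$ and a continuous map $c$ from the unit sphere of $\R^{n'}$ to $X_0$ with $Pc(e)=o+Re$.
Then, for every initial guess and every $t\ge0$, some run from $X_0$ either leaves $X$ during $[0,t]$ or has $\norm{Px(t)}>\norm o$.
\item Let $\Phi_k$ be independent of $k$.
Suppose that there are $R>\varepsilon>0$ and $k_0\ge1$ such that every run with $\norm{x_0}\le R$, from every initial guess, has $\norm{x_k}\le\varepsilon$ for all $k\ge k_0$.
Then $\{F_h(x,u)-x\mid x\in\R^n,\ u\in U\}$ is a neighborhood of the origin.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the Brouwer degree \cite{deimling}.
Extend $\pi$ and $\Phi_k$ beyond $Z$ by composing with $\Pi_Z$, and let $O$ be an open ball containing $Z$.

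For (i), note that $o\ne0$, and put $e:=o/\norm o$.
Suppose that no run from $X_0$ with the given initial guess leaves $X$ during $[0,t]$.
Fix $k$ with $(k+1)h>t$.
For $y\in\R^{n'}\setminus\{0\}$ and $\zeta=(\zeta_0,\dots,\zeta_k)$, let $x(\cdot)$ be the trajectory from $c(y/\norm y)$ with inputs $\pi(\zeta_j)$.
For $s\in[0,t]$, define
\[
\Xi_s(y,\zeta):=\Big(Px(s)-o-\norm y\,e,\ \ \big(\zeta_j-\Phi_j(x(jh),\zeta_{j-1},\zeta_j)\big)_{j=0}^k\Big).
\]
The pairs $(y/\norm y,\zeta)$ at which the second block vanishes describe runs, and they form a nonempty compact set.
Along these runs $Px(s)\ne o$.
There are thus $0<\lambda_0<R<\lambda_1$ such that $\lambda_0<\norm{Px(s)-o}<\lambda_1$ for all of them and all $s\in[0,t]$.
Consequently, no $\Xi_s$ vanishes on the boundary of $\Omega:=\{\lambda_0<\norm y<\lambda_1\}\times O^{k+1}$, and its degree on $\Omega$ is independent of $s$.

For $s=0$, the first block is $Ry/\norm y-\norm y\,e$.
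Its only zero is $y=Re$, where its Jacobian is $I-2ee^\top$.
Deforming each $\Phi_j$ linearly to a constant in $Z$ creates no zeros on the boundary.
The degree is therefore $-1$, so $\Xi_t$ has a zero.
This zero is a run with $Px(t)=o+\norm y\,e$, which proves (i).

For (ii), add a constant vector $d$ to the right-hand side of the state equation in \eqref{eq:run}, and call the solutions $d$-runs.
By compactness, if $d$ is small enough, every $d$-run with $\norm{x_0}\le R$ has $\norm{x_k}<R$ for $k_0\le k\le2k_0$.
By time invariance, it then has $\norm{x_k}<R$ for all $k\ge k_0$.
Fix such a $d$ and a prime $k_1\ge k_0$.
With indices modulo $k_1$, consider the equations
\[
x_j=F_h(x_{j-1},\pi(\zeta_{j-1}))+d,\qquad\zeta_j=\Phi(x_j,\zeta_{j-1},\zeta_j),\qquad j=0,\dots,k_1-1 .
\]
Let $\Xi$ be their left-hand side minus their right-hand side.
Let $\Omega$ be the set on which $\norm{x_0}<R$, $\norm{x_j}<R'$ for $j\ne0$, and all $\zeta_j\in O$, where $R'>R$ is large.

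Multiply the right-hand side of the equation for $x_0$ by $\lambda\in[0,1]$.
A solution with $\norm{x_0}\le R$ gives the first $k_1$ steps of a $d$-run with initial guess $\zeta_{k_1-1}$, and $x_0$ is $\lambda$ times its final state.
Hence $\norm{x_0}<R$.
At $\lambda=0$, deform the other right-hand sides linearly to constants, namely $0$ for the states and a point of $Z$ for the $\zeta_j$.
In both deformations the states of a solution are bounded recursively, starting from $x_0$.
For large $R'$, no solution thus meets the boundary of $\Omega$, and $\Xi$ has degree $1$ on $\Omega$.

The zeros of $\Xi$ in $\Omega$ are periodic $d$-runs, so all their states have norm below $R$.
By excision, $\Xi$ has degree $1$ on $(\{\norm x<R\}\times O)^{k_1}$.
This set is invariant under the cyclic shift of indices, and $\Xi$ commutes with that shift.
We finish with the counting argument behind the mod-$p$ theorem \cite{steinlein}.
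If no zero were fixed by the shift, the cyclic group of prime order $k_1$ would act freely near the zero set.
A small equivariant perturbation would then make all zeros nondegenerate, and they would form orbits of $k_1$ points of equal sign.
The degree would be divisible by $k_1$, which is false.
So some zero is constant in $j$, and it satisfies $F_h(x_0,\pi(\zeta_0))-x_0=-d$.
\end{proof}

Theorem~\ref{th:nogo} concerns guarantees that are uniform over initial states.
It does not exclude convergence from almost every state, or with high probability under random perturbations.
It also says nothing about the particular runs selected by discontinuous rules, such as line searches or stopping tests.

\section{Applications}

\subsection*{Quadcopter}

The benchmark of \cite{pantr} has position $p$, velocity $\dot p$ and Euler angles $\theta$.
Its dynamics are $\ddot p=R(\theta)(0,0,a_{\rm t})^\top-(0,0,9.81)^\top$ with a rotation matrix $R(\theta)$, and the bounded inputs are the thrust $a_{\rm t}$ and the rates $\dot\theta$.
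The tilt is limited, the cylinder $p_x^2+p_y^2\le0.1^2$ must be avoided, and the target is to hover at $(0.25,0.25,0.5)$.
We measure the state from the target, impose the state constraints strictly, and measure the thrust from its hover value in both the dynamics and the quadratic stage cost.

The system is then control-affine with a controllable linearization at every hover state, and Assumptions~\ref{as:main} and~\ref{as:lin} hold.
The hover states outside the cylinder form a connected set of locally controllable equilibria, so they all belong to $\dom V_\star$.
Let $X_0$ be a circle of such states around the cylinder.

By Theorem~\ref{th:main}, for a suitable OCP and sampling rate, one \pantr{} iteration per sample brings the vehicle from all of $X_0$ to the target without collision.
It does so at nearly optimal cost, and enters a prescribed neighborhood of the target in uniformly bounded time.
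Now apply Theorem~\ref{th:nogo}(i) to the horizontal position, with $o=(-0.25,-0.25)$.
For every continuous scheme and every time $t$, some run from $X_0$ has violated a constraint by time $t$, or is more than $0.35$ away from the target at that time.

\subsection*{Nonholonomic integrator}

Let $\dot x=(u_1,u_2,x_1u_2-x_2u_1)$, with $X=\R^3$, $U=[-1,1]^2$ and $\ell=\norm x^2+\norm u^2$.
The system is controllable and small-time locally controllable, so Assumption~\ref{as:main} holds and $\dom V_\star=\R^3$.
With $N=0$, Theorem~\ref{th:main} gives a time-invariant controller that takes a given ball into a given neighborhood of the origin in bounded time, from every initial guess.

On the other hand, $F_h(x,u)-x=hf(x,u)$ never equals $(0,0,s)$ with $s\ne0$.
By Theorem~\ref{th:nogo}(ii), no time-invariant continuous scheme does the same.
In particular, there is a smooth OCP for which every second-order stationary point achieves this task (Proposition~\ref{prop:cold}), and there is none for which every first-order stationary point does.

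\section{Conclusion}

For control-affine systems satisfying Assumption~\ref{as:main}, a suitable smooth OCP and fast sampling allow one \pantr{} iteration per sample to give semiglobal practical convergence, constraint satisfaction and nearly optimal cost.
The TR step makes the discrete decisions that obstacles and nonholonomic constraints require, and a fixed number of continuous iterations cannot make them in general.
Two questions remain: how small the terminal cost and the sampling rate can be for specific vehicles, and which inexact TR solvers preserve the guarantee.

\end{document}
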